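\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Concentration of Two-Scale Volatility Estimators\\
using Gaussian Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Portfolio selection from high-frequency data rests on elementwise tail
bounds for an estimated volatility matrix. \citet{FLY} obtained such
bounds for the two-scale realized volatility and covariance under
microstructure noise and asynchronous trading. We give one short proof
of both inequalities. Following a device of Maurey, we add a
conditionally normal vector to the observed returns of two assets, so
that they become two independent normal vectors. Jensen's inequality
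then reduces the problem to the moment generating function of their
inner product. Stochastic volatility, noise and asynchronicity are
handled together. The volatility may depend on the prices, and the
constants are explicit and valid for every sample size.

\medskip\noindent
KEY WORDS: Concentration inequality, high-frequency data, refresh time,
two-scale realized covariance.
\end{abstract}

\section{Introduction}

To put the portfolio theory of \citet{M52} to work, one has to estimate
a large volatility matrix. When the gross exposure is bounded, the
resulting loss is controlled by the largest elementwise error
\citep{FZY}. With many assets, a central limit theorem says little about
this maximum, and an exponential tail bound is needed for each element.

For noisy high-frequency prices, \citet{ZMA} introduced the two-scale
realized volatility (TSRV); \citet{Z11} developed the two-scale realized
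covariance (TSCV); and \citet{BHLS} synchronized trades by refresh times.
The main theoretical result of \citet{FLY}, their Theorems 1 and 2, is
that TSRV and TSCV have Gaussian-type tails at the rate $n^{-1/6}$.
Several related bounds have appeared since. \citet{TWZ} treat a
multi-scale estimator on a common regular grid, at the faster rate
$n^{-1/4}$ and with a prefactor of order $n$; \citet{K19} treats
synchronous data without noise, by combining a sharp
Burkholder--Davis--Gundy inequality with a martingale Bernstein
inequality; \citet[Proposition 4.8]{DY} treat the Hayashi--Yoshida
estimator with deterministic volatility, by diagonalizing a Gaussian
quadratic form. The last method is classical \citep[see][]{HW,RV} and is
the most direct. It requires normal returns, however, and returns need
not be normal, even given the volatility, when the volatility reacts to
the prices.

Our purpose is to prove the two theorems of \citet{FLY} by a single
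Gaussian computation, without assuming normal returns. The starting point
is a construction of Maurey, published in \citet[Proposition 9]{EL}. If
$M$ is a continuous vector martingale with $M_0=0$ whose quadratic
variation is at most the identity matrix $I$, and $\xi$ is an independent
standard normal vector, then $M_1+(I-\langle M\rangle_1)^{1/2}\xi$ is
standard normal. It is used there to bound convex functions of $M_1$. The
time change in Lemma 3 of \citet{FLY} is a scalar comparison of the same
kind, applied to one return at a time. We add two observations. First,
averaging a \emph{bilinear} form over $\xi$ produces exactly the random
centering that volatility estimation calls for. Second, the completion
can be chosen to make the two assets independent, even when they are the
same asset.

Section~\ref{sec2} describes the model. Section~\ref{sec3} states the
inequalities and compares the proofs, and Section~\ref{sec4} concludes.
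The conditions and the complete proof are in the appendix.

\section{Problem Setup}\label{sec2}

On a filtered probability space, let two log-prices follow
\begin{equation}\label{model}
 dX_t=\mu^{(X)}_t dt+\sigma^{(X)}_t dB^{(X)}_t,\qquad
 dY_t=\mu^{(Y)}_t dt+\sigma^{(Y)}_t dB^{(Y)}_t,\qquad t\in[0,1].
\end{equation}
Here $B^{(X)}$ and $B^{(Y)}$ are Brownian motions for the filtration,
$d\langle B^{(X)},B^{(Y)}\rangle_t=\rho_t\,dt$, and all coefficients are
progressively measurable. They need not be independent of the Brownian
motions. The target is the random variable
$\langle X,Y\rangle_1=\int_0^1\sigma^{(X)}_t\sigma^{(Y)}_t\rho_t\,dt$.

Each asset is observed at time $0$ and at its own trading times. The
observed prices $X^o$ and $Y^o$ are the latent ones plus noise. The noise
sequences $\epsilon^X$ and $\epsilon^Y$ are i.i.d.\ $N(0,\eta_X^2)$ and
i.i.d.\ $N(0,\eta_Y^2)$ respectively, and the noise is independent of
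$(X,Y)$.

\section{Estimation of Covariation Using High Frequency Data}\label{sec3}

\subsection{Refresh times and TSCV}

Put $v_0=0$, and let the refresh time $v_i$ be the first time by which
both assets have traded after $v_{i-1}$. Let $n$ be the number of refresh
times in $(0,1]$, and let $t_i$ and $s_i$ be the last observation times
of $X$ and $Y$ up to $v_i$. We use only the property
\begin{equation}\label{ticks}
 t_0=s_0=0,\qquad t_i,s_i\in(v_{i-1},v_i]\quad(1\le i\le n),
\end{equation}
which also holds for the all-refresh scheme, where one waits for every
asset in the pool. Write
\[
 T_k=\sum_{i=k}^n (X^o_{t_i}-X^o_{t_{i-k}})(Y^o_{s_i}-Y^o_{s_{i-k}}).
\]
With $\bar n_K=(n-K+1)/K$, the TSCV with scales $K$ and $1$ is
\begin{equation}\label{tscv}
 \widehat{\langle X,Y\rangle}_1=\frac{T_K}{K}-\frac{\bar n_K}{n}\,T_1
 =\frac{T_K-rT_1}{K},\qquad r=\frac{n-K+1}{n}\in(0,1].
\end{equation}
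The TSRV $\widehat{\langle X,X\rangle}_1$ is the case $Y=X$ and
$\epsilon^Y=\epsilon^X$, in which $v_i=t_i=s_i$ are the observation times
of $X$.

\subsection{Concentration Inequalities}

Probabilities are conditional on the observation times. If $n$ is not
random, the bounds therefore hold unconditionally as well. With the
volatility bound $C_\sigma$ and the spacing bound $C_\Delta$ of
Section~\ref{secA1}, set
\begin{equation}\label{const}
 \kappa=C_\sigma^2C_\Delta,\quad \eta=\max(\eta_X,\eta_Y),\quad
 \Lambda=\kappa+3\eta^2,\qquad
 c=15\Lambda,\quad C=\frac{1}{720\Lambda^2}.
\end{equation}

\begin{theorem}\label{thm1}
Suppose that $X$ follows \eqref{model} and is observed $n$ times in
$(0,1]$. If Conditions 1--4 hold, then for $0\le x\le cn^{1/6}$,
\[
 P\Big\{n^{1/6}\Big|\widehat{\langle X,X\rangle}_1
 -\int_0^1(\sigma^{(X)}_t)^2dt\Big|>x\Big\}\le4\exp(-Cx^2).
\]
\end{theorem}

\begin{theorem}\label{thm2}
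Suppose that $X$ and $Y$ follow \eqref{model} and have $n$ refresh times
in $(0,1]$. If Conditions 1--5 hold, then for $0\le x\le cn^{1/6}$,
\[
 P\Big\{n^{1/6}\Big|\widehat{\langle X,Y\rangle}_1
 -\int_0^1\sigma^{(X)}_t\sigma^{(Y)}_t\rho_t\,dt\Big|>x\Big\}
 \le4\exp(-Cx^2).
\]
\end{theorem}

These are Theorems 1 and 2 of \citet{FLY}, with the prefactor of the
second reduced from $8$ to $4$. That paper also offers candidate values
of $c$ and $C$ for large $n$. Section~\ref{secA4} shows that the present
proof yields those values too.

\subsection{Error rates for portfolio risk}

We recall from \citet{FLY} how the theorems are used. Let $\Sigma$ be the
integrated volatility matrix of $p\ge2$ assets, let $\hat\Sigma$ be its
elementwise two-scale estimate, and put
$a_p=\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|$. The risk of a portfolio
$w$ is estimated with error
$|w^T(\hat\Sigma-\Sigma)w|\le a_p\|w\|_1^2$. Suppose that all pairs
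satisfy the conditions with common constants and have at least
$n_{\min}$ refresh times. A union bound gives
\[
 P(a_p>y)\le4p^2\exp(-Cn_{\min}^{1/3}y^2),\qquad 0\le y\le c.
\]
Hence $a_p=O_P(n_{\min}^{-1/6}\sqrt{\log p})$ when
$\log p=o(n_{\min}^{1/3})$.

\subsection{Comparisons between the proofs}

The original proof splits TSRV into $K$ subsampled realized volatilities,
a fine-scale term, six sums involving only noise, and four sums mixing
noise and price. These are bounded by a time change, optional sampling,
odd--even splitting and H\"older's inequality, and reassembled by a tail
lemma for dependent sums. TSCV then takes a second proof. After
polarization, the previous-tick errors are counted as additional noise.
The first noise sum alone expands into nine products, and most of the
other terms are handled by analogy.

In the proof below, the only random fluctuations are those of $T_K$ and
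$T_1$, the two sums that define the estimator, and one lemma bounds both.
There are no subsamples and no cross terms to estimate. Asynchronicity
costs a factor of two in the spacing and one interval in a deterministic
count. The lemma is proved from the normal moment generating function,
and no concentration inequality is quoted.

\section{Conclusion}\label{sec4}

After centering, an inner product of noisy asynchronous returns has a
moment generating function no larger than that of an inner product of two
independent normal vectors. Both inequalities of \citet{FLY} follow from
this fact, two matrix norm bounds, and a count of overlapping intervals.
We have kept the zero drift and normal noise under which those theorems
are stated. The relaxations that their authors mention in remarks are not
treated here.

\appendix
\section{APPENDIX. Conditions and Proofs}

\subsection{Conditions}\label{secA1}

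The numbering follows \citet{FLY}. For Theorem~\ref{thm1}, read $Y=X$.

\medskip\noindent{\bf Condition 1.} The drifts $\mu^{(X)}$ and
$\mu^{(Y)}$ vanish.

\noindent{\bf Condition 2.} The volatilities take values in
$(0,C_\sigma]$ for a finite constant $C_\sigma$.

\noindent{\bf Condition 3.} The observation times are independent of the
prices and the noise. With $v_{n+1}=1$, there is a finite constant
$C_\Delta\ge1$ such that $v_l-v_{l-1}\le C_\Delta/n$ for
$1\le l\le n+1$.

\noindent{\bf Condition 4.} The scale $K=K(n)$ satisfies
$n^{1/3}/2\le\bar n_K\le2n^{1/3}$.

\noindent{\bf Condition 5.} The two noise sequences are independent of
each other.

\medskip
Condition 3 spells out a bound on the final gap $1-v_n$. This is implicit
in \citet{FLY}, where the proof of Lemma 3 takes $v_n=1$. Some such bound
is necessary, since observations at the times $i/(2n)$ cannot reveal the
volatility on $(1/2,1]$. If it is dropped, the proof below applies
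unchanged to the target $\langle X,Y\rangle_{v_n}$.

\subsection{A Lemma}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius
norms, and $A\preceq B$ when $B-A$ is positive semi-definite.

\begin{lemma}\label{lem}
Let $Z=(U,U')$ be a random vector in $\mathbb R^m\times\mathbb R^m$, and
let $V$ be a random symmetric positive semi-definite matrix with
$m\times m$ blocks $V_{11},V_{12},V_{21},V_{22}$. Suppose that
\begin{equation}\label{hyp}
 E\exp\big(\lambda^TZ-\tfrac12\lambda^TV\lambda\big)=1
 \quad\text{for all }\lambda\in\mathbb R^{2m},
\end{equation}
and that $V_{11}\preceq\Gamma$ and $V_{22}\preceq\Gamma$ for a nonrandom
symmetric matrix $\Gamma$. Then
\[
 E\exp\{\theta(U^TU'-\tr V_{12})\}\le\exp(4\theta^2\|\Gamma\|_F^2)
 \quad\text{when }3|\theta|\,\|\Gamma\|\le1.
\]
\end{lemma}

\noindent{\bf Proof.}
The matrix $2\diag(V_{11},V_{22})-V$ is $V$ conjugated by $\diag(I,-I)$,
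so it is positive semi-definite. Hence so is
$R=2\diag(\Gamma,\Gamma)-V$. Take a standard normal vector $\xi$
independent of $(Z,V)$, and form the completion
\[
 (G,G')=Z+R^{1/2}\xi .
\]
Integrating over $\xi$ first and then using \eqref{hyp}, we find that its
moment generating function is
\[
 E\exp\big(\lambda^TZ+\tfrac12\lambda^TR\lambda\big)
 =\exp\{\lambda^T\diag(\Gamma,\Gamma)\lambda\}.
\]
Thus $G$ and $G'$ are independent $N(0,2\Gamma)$ vectors. Moreover,
\[
 E(G^TG'\mid Z,V)=U^TU'+\tr R_{12}=U^TU'-\tr V_{12}.
\]
By Jensen's inequality, with $\gamma_j$ the eigenvalues of $\Gamma$,
\[
 E\exp\{\theta(U^TU'-\tr V_{12})\}\le E\exp(\theta G^TG')
 =E\exp(\theta^2G^T\Gamma G)
 =\prod_{j=1}^m(1-4\theta^2\gamma_j^2)^{-1/2}.
\]
Finally, $4\theta^2\gamma_j^2\le4/9$, and
$(1-u)^{-1}\le1+2u\le e^{2u}$ for $0\le u\le1/2$. \qed

\subsection{Proof of Theorems 1 and 2}

By Condition 3 we may regard the observation times as fixed. Let
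$e=(e_0,\dots,e_n)^T$ and $e'=(e'_0,\dots,e'_n)^T$ be the noises at the
times $t_i$ and $s_i$. By \eqref{ticks} no observation is used twice, so
each vector has i.i.d.\ normal entries. The two vectors are equal in
Theorem~\ref{thm1} and independent in Theorem~\ref{thm2}. In both cases
they are jointly normal.

\medskip\noindent{\bf Step 1: one scale.}
Fix $k\in\{1,K\}$. For $i=k,\dots,n$, let $U_i$ and $U'_i$ be the
observed returns of $X$ over $I_i=(t_{i-k},t_i]$ and of $Y$ over
$I'_i=(s_{i-k},s_i]$, so that $T_k=U^TU'$. Define a moving-sum matrix $S$
and a difference matrix $D$ by
\[
 (Sz)_i=z_{i-k+1}+\dots+z_i,\qquad (Dz)_i=z_i-z_{i-k}
 \qquad(k\le i\le n),
\]
acting on $(z_1,\dots,z_n)$ and $(z_0,\dots,z_n)$ respectively. Then
$(U,U')=M_1+\zeta$, where $\zeta=(De,De')$ and $M_t$ is the continuous
vector martingale with coordinates $\int_0^t1_{I_i}\,dX$ and
$\int_0^t1_{I'_i}\,dY$. Put
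\[
 V=\langle M\rangle_1+\Cov(\zeta).
\]
A continuous martingale $L$ with $L_0=0$ and bounded $\langle L\rangle_1$
satisfies $E\exp(L_1-\langle L\rangle_1/2)=1$, by Novikov's criterion
\citep[Section 3.5]{KS}. Apply this to $L=\lambda^TM$. Since $\zeta$ is
centered normal and independent of $M$, we obtain \eqref{hyp}.

By \eqref{ticks} and Condition 3, $t_l-t_{l-1}\le2C_\Delta/n$. Therefore
\[
 V_{11}=S\,\diag\Big(\int_{t_{l-1}}^{t_l}(\sigma^{(X)}_t)^2dt
 \Big)_{1\le l\le n}S^T+\eta_X^2DD^T
 \ \preceq\ \Gamma:=\frac{2\kappa}{n}SS^T+\eta^2DD^T,
\]
and likewise $V_{22}\preceq\Gamma$. The triangle inequality gives
$\|S\|\le k$ and $\|D\|\le2$. Counting entries gives $\|S\|_F^2\le nk$
and $\|D\|_F^2\le2n$. As $k\le K$ and $\|BB^T\|_F\le\|B\|\,\|B\|_F$ for
any matrix $B$,
\[
 \frac{\|\Gamma\|_F}{K}\le
 f:=2\kappa\sqrt{\frac Kn}+\frac{\eta^2\sqrt{8n}}{K},\qquad
 \frac{\|\Gamma\|}{K}\le g:=\frac{2\kappa K}{n}+\frac{4\eta^2}{K}.
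\]
Writing $A_k=\tr V_{12}$, we conclude from Lemma~\ref{lem} that
\begin{equation}\label{scale}
 E\exp\{\theta(T_k-A_k)/K\}\le\exp(4\theta^2f^2)
 \quad\text{when }3|\theta|g\le1.
\end{equation}

\medskip\noindent{\bf Step 2: the centering.}
Let $N_k(t)\in[0,k]$ be the number of indices $i$ with
$t\in I_i\cap I'_i$ at scale $k$. By the definition of $V$,
\[
 A_k=\int_0^1N_k(t)\,d\langle X,Y\rangle_t+2(n-k+1)\Cov(e_0,e'_0).
\]
The noise terms cancel in $A_K-rA_1$, because $rn=n-K+1$. Hence
\[
 \frac{A_K-rA_1}{K}=\int_0^1h(t)\,d\langle X,Y\rangle_t,\qquad
 h=\frac{N_K-rN_1}{K}\in\Big[-\frac1K,\,1\Big].
\]
Let $t\in(v_{l-1},v_l]$ with $K\le l\le n-K+1$. At scale $K$,
\eqref{ticks} gives $I_i\cap I'_i\supset(v_{i-K},v_{i-1}]$, and this
interval contains $t$ for $l+1\le i\le l+K-1$. All these indices lie
between $K$ and $n$. Thus $N_K(t)\ge K-1$ and $h(t)\ge1-2/K$. Fewer than
$2K$ of the $n+1$ intervals $(v_{l-1},v_l]$ remain, and their total
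length is at most $2KC_\Delta/n$. It follows that
$\int_0^1|1-h|\,dt\le2/K+2KC_\Delta/n$. Since
$|\sigma^{(X)}_t\sigma^{(Y)}_t\rho_t|\le C_\sigma^2$ and $C_\Delta\ge1$,
\begin{equation}\label{bias}
 \Big|\frac{A_K-rA_1}{K}-\langle X,Y\rangle_1\Big|
 \le b:=2\kappa\Big(\frac1K+\frac Kn\Big).
\end{equation}

\medskip\noindent{\bf Step 3: the tail.}
Let $\mathcal E=\widehat{\langle X,Y\rangle}_1-\langle X,Y\rangle_1$. By
\eqref{tscv} and \eqref{bias}, $\mathcal E$ is within $b$ of
$(T_K-A_K)/K-r(T_1-A_1)/K$. Take any $\nu\ge16f^2+b^2/2$. The
Cauchy--Schwarz inequality, \eqref{scale} and
$|\theta|b\le(1+\theta^2b^2)/2$ give
\[
 E\exp(\theta\mathcal E)\le\exp(16\theta^2f^2+|\theta|b)
 \le2\exp(\nu\theta^2)\quad\text{when }6|\theta|g\le1.
\]
Markov's inequality with $\theta=\pm y/(2\nu)$ now yields
\begin{equation}\label{tail}
 P(|\mathcal E|>y)\le4\exp\{-y^2/(4\nu)\}
 \quad\text{for }0\le y\le\nu/(3g).
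\end{equation}
Since $K=(n+1)/(\bar n_K+1)\le n/\bar n_K$, Condition 4 implies
$n^{2/3}/3\le K\le2n^{2/3}$. Consequently
\[
 f\le\sqrt8\,\Lambda n^{-1/6},\qquad g\le4\Lambda n^{-1/3},\qquad
 b\le10\Lambda n^{-1/3}.
\]
We may therefore take $\nu=180\Lambda^2n^{-1/3}$, and then
$\nu/(3g)\ge15\Lambda$. Setting $y=xn^{-1/6}$ in \eqref{tail} proves both
theorems with the constants \eqref{const}. \qed

\subsection{The candidate constants}\label{secA4}

This subsection serves only to compare constants. For large $n$, the
values given in equations (49) and (52) of \citet{FLY} for the two
theorems are
\[
 (c,C)=\Big(\frac{m_1^2}{\kappa},\ \frac1{12544\,m_1^2}\Big)
 \quad\text{and}\quad
 (c,C)=\Big(\frac{m_2^2}{8\kappa},\ \frac1{3136\,m_2^2}\Big),
\]
where $m_1=\max(\kappa,\eta_X^2)$ and
$m_2=\max(4\kappa,\eta_X^2+\eta_Y^2)$. Put $\Lambda_0=\kappa+2\eta^2$. As
$n\to\infty$, Condition 4 gives $K\ge(1/2-o(1))n^{2/3}$, so that
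$f\le(\sqrt8\,\Lambda_0+o(1))n^{-1/6}$ and
$g\le(4\kappa+o(1))n^{-1/3}$, while $b^2=O(n^{-2/3})$. For large $n$ we
thus have $3g\le13\kappa n^{-1/3}$, and we may take
$\nu=130\Lambda_0^2n^{-1/3}$ in \eqref{tail}. Both theorems then hold
with
\[
 c=10\Lambda_0^2/\kappa,\qquad C=1/(520\Lambda_0^2).
\]
In Theorem~\ref{thm1} we have $m_1\le\Lambda_0\le3m_1$, and in
Theorem~\ref{thm2} we have $m_2/4\le\Lambda_0\le9m_2/4$. In each case our
$c$ and $C$ both exceed the candidate values, so the inequalities with
those values follow.

\end{document}
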